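# Choosing the matrix entries of a linear program to reach a target value

Claude

*Autonomous unpublished manuscript*

**Abstract:** The matrix entries of a linear program with equality constraints and nonnegative variables are chosen independently within given intervals, so as to bring the optimal value into a fixed target set. For every nontrivial target that is a finite union of intervals with rational or infinite endpoints, we determine whether this problem is polynomial, NP-complete, or complete for the existential theory of the reals. Making the program unbounded, giving it a finite optimum and reaching a prescribed value all belong to the last class. The two standard inequality forms are classified as well. Unboundedness becomes undecidable with integer variables. With continuous variables it becomes polynomial if it is required on an open set of matrices.

**Keywords:** linear programming, variable data, interval linear programming, existential theory of the reals.

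## 1. INTRODUCTION

In blending models some matrix entries, such as the quantities in a recipe, may be set by the decision maker anywhere within given bounds. Serafini [14] showed that, with nonnegative variables and independent entries, one linear program finds the cheapest solution over all admissible matrices, and a second phase recovers the matrix. Low cost is only one possible goal. We may need the optimal value to meet a prescribed figure, or we may ask whether some choice of the entries gives a finite optimum, or an unlimited profit. This paper determines which goals on the optimal value can be handled as efficiently.

Several of these questions have a history in interval linear programming. The extreme optimal values are well understood [11]. The existence of a matrix with a finite optimum is called *weak optimality*, and the existence of a matrix with an unbounded objective is called *weak unboundedness*. Hladík's survey [6] lists their characterization, and the determination of the attainable optimal values, as open problems. Garajová and Hladík [4] proved that weak optimality is NP-hard. They also treated weak unboundedness for inequalities in free variables, and left open the case of equations in nonnegative variables, which is the model of [14]. The attainable values need not form an interval [9]. Prescribed optimal values have been studied for a variable cost vector [2], and the two threshold problems are NP-complete for matrices depending on one scalar parameter [3].

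The answer involves the class $\exists\mathbb R$ of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. This class contains NP and is not known to coincide with it. We prove that the goals covered by [14] are the only polynomial ones for that model, unless P = NP. Weak unboundedness, weak optimality and reaching a prescribed value are $\exists\mathbb R$-complete. Hence, unless NP $=\exists\mathbb R$, none of them reduces to the solvability of one among a family of efficiently constructible linear systems indexed by sign vectors, which is the usual kind of characterization in this field.

Section 2 states the classification and proves its easy parts. Section 3 deals with unboundedness and Section 4 illustrates it. Section 5 deals with finite values. Section 6 gives a polynomial test for a stable form of unboundedness, and Section 7 classifies the dual problem.

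## 2. PROBLEM STATEMENT

Let $b$, $c$ and $A^-\le A^+$ be rational, let $\mathbf A:=\{A: A^-\le A\le A^+\}$, and for $A\in\mathbf A$ let

$$v(A):=\inf\{cx : Ax=b,\ x\ge0\}\in[-\infty,+\infty]. \tag{1}$$

An entry is *variable* if $a^-_{ij}<a^+_{ij}$. In our constructions we freely use inequalities and constant cost terms, which slack variables and a variable fixed to 1 bring into the form (1). A *descent ray* of $A$ is a vector $r\ge0$ with $Ar=0$ and $cr<0$.

A *target* is a nonempty proper subset $T$ of $[-\infty,+\infty]$ that is a finite union of intervals with rational or infinite endpoints. Single points are allowed. For fixed $T$, the problem DESIGN$(T)$ has input $A^-,A^+,b,c$ and asks whether $v(A)\in T$ for some $A\in\mathbf A$. Thus $T=\{-\infty\}$ is weak unboundedness and $T=\mathbb R$ is weak optimality. A *lower ray* is an interval containing $-\infty$, and an *upper ray* is an interval containing $+\infty$.

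We use Theorem 1 of [14], a form of the Oettli–Prager theorem [10]: for $x\ge0$,

$$Ax=b\ \text{ for some }A\in\mathbf A\iff A^-x\le b\le A^+x. \tag{2}$$

Minimizing $cx$ over $x\ge0$ subject to the inequalities in (2) is the *first phase problem*.

**Theorem 1:** *For every target $T$, DESIGN$(T)$ is*

*(a) polynomial, if $T$ is a lower ray different from $\{-\infty\}$;*

*(b) NP-complete, if $+\infty\in T$ and the complement of $T$ is an interval;*

*(c) $\exists\mathbb R$-complete in all other cases, that is, if $T=\{-\infty\}$ or the complement of $T$ is not an interval.*

Parts (a) and (b) rest on known arguments [11], [14]. The new part is (c).

**Proof:** (a) Here $v(A)\in T$ if and only if some feasible $x$ has $cx\in T$. By (2), the first phase problem decides this.

(b) Write $T=L\cup H$, where $H$ is an upper ray and $L$ is empty or a lower ray. For a sign vector $\sigma$, let $A^\sigma$ take row $i$ from $A^-$ if $\sigma_i=1$ and from $A^+$ if $\sigma_i=-1$. If $\sigma_iy_i\ge0$ for all $i$, then

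$$yA^\sigma\le yA\qquad\forall A\in\mathbf A. \tag{3}$$

By duality, $v(A)\in H$ if and only if some $y$ satisfies either $yA\le0$, $yb>0$, or $yA\le c$, $yb\in H$. By (3) the same $y$ works for some $A^\sigma$, so $\sigma$ is a certificate for $H$.

If $L\ne\{-\infty\}$, then $L$ is empty or is handled by (a). If $L=\{-\infty\}$, we test by (2) whether some matrix has a descent ray. Every matrix with value $-\infty$ has one, and every matrix that has one has its value in $\{-\infty,+\infty\}\subseteq T$. So the problem is in NP.

For hardness, take a graph with edge set $E$ and an integer $M$. Consider

$$x_0=1,\qquad z_ix_0=X_i,\qquad Y_{ij}\ge\pm(X_i-X_j)\ \ (ij\in E),\qquad \sum_{ij\in E}Y_{ij}\le M-1,$$

with variable entries $z_i\in[0,1]$. The system is infeasible exactly when $\sum_E|z_i-z_j|>M-1$. By convexity, this happens for some $z$ if and only if the graph has a cut with at least $M$ edges. The complement of $T$ contains a rational number $\lambda$ or contains $-\infty$. In the first case we minimize $\lambda x_0$. In the second we minimize $-x'$, where $x'\ge0$ is a new variable. Then $v(A)\in T$ if and only if the system is infeasible.

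(c) The value $v(A)$ is certified by a Farkas vector, by a feasible point together with a descent ray, or by a primal and dual optimal pair. These are polynomial conditions on $A$ and the certificate, so the problem is in $\exists\mathbb R$. Hardness is proved in Theorems 2 and 4. ■

## 3. MAKING THE PROBLEM UNBOUNDED

It is $\exists\mathbb R$-complete to decide whether a system of equations of the types $x=1$, $x+y=z$, $xy=1$ has a solution with all variables in $[1/2,2]$ [1]. By rescaling the variables, clearing denominators and summing squares, we obtain the following $\exists\mathbb R$-hard problem.

ZERO: given a nonnegative integer polynomial $g$ of degree at most 4, does $g$ vanish somewhere on $[0,1]^k$?

The obstacle to encoding ZERO is that each variable entry occurs only once in the matrix, whereas a polynomial uses its arguments many times. We show that unboundedness can force different entries to be equal.

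We write monomials as words. For $\omega=i_1\cdots i_l$ put $z^\omega:=z_{i_1}\cdots z_{i_l}$. The word $\omega i$ is $\omega$ followed by $i$, and $\emptyset$ is the empty word.

**Theorem 2:** *From a rational polynomial $f(z_1,\dots,z_k)$, with its monomials written as words, one can build in polynomial time an instance with the following property: projection on $k$ of the entries maps $\{A\in\mathbf A: v(A)=-\infty\}$ bijectively onto $\{z\in[0,1]^k: f(z)=0\}$. DESIGN$(\{-\infty\})$ is $\exists\mathbb R$-hard, even for instances whose first phase problem is unbounded.*

**Proof:** Write $f=f_0+\sum_{\omega\in\Omega}f_\omega z^\omega$, where $\Omega$ contains the nonempty prefixes of each of its words and zero coefficients are allowed. In the nonnegative variables $s,Z_i,U_\omega$ consider

$$\begin{aligned}
\min\quad&-s\\
&U_\emptyset=s-1\\
&Z_i=z_i\,s&&i=1,\dots,k\\
&U_{\omega i}=a_{\omega i}\,U_\omega-Z_i+s&&\omega i\in\Omega\\
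&s-1\le U_\omega\le s&&\omega\in\Omega\\
&f_0+\sum_{\omega\in\Omega}f_\omega\,(s-U_\omega)=0,
\end{aligned}\tag{4}$$

with variable entries $z_i,a_\omega\in[0,1]$. Once the entries are fixed, the equations give $U_\omega=(1+\delta_\omega)s-q_\omega$, where

$$\delta_\emptyset=0,\quad q_\emptyset=1,\qquad \delta_{\omega i}=a_{\omega i}(1+\delta_\omega)-z_i,\quad q_{\omega i}=a_{\omega i}\,q_\omega. \tag{5}$$

If arbitrarily large values of $s$ are feasible, the bounds on $U_\omega$ force $\delta_\omega=0$ for all $\omega$. Then $a_{\omega i}=z_i$ and $q_\omega=z^\omega$, so the last equation reads $f(z)=0$. Conversely, if $f(z)=0$ and $a_{\omega i}=z_i$ throughout, every $s\ge1$ is feasible. This proves the bijection, and hardness follows from ZERO.

For the last claim, suppose that $f_0+\sum f_\omega Y_\omega=0$ has a solution with all $Y_\omega\in[0,1]$, and put $Y_\emptyset:=1$. For any $s\ge2$, take $z_i=1/2$, $U_\omega=s-Y_\omega$ and

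$$a_{\omega i}=\frac{s/2-Y_{\omega i}}{s-Y_\omega}\in[0,1].$$

This satisfies (4), so the first phase problem is unbounded. If there is no such $Y$, which is easy to check, then $f$ has no zero in the cube. In that case we replace $f$ by $2z_1^2-2z_1+1$, which has no zero but admits such a $Y$. ■

The equivalence (2) also holds for integer variables, so their first phase problem is an ordinary integer program. Finding one matrix that makes the integer program unbounded is much harder.

**Theorem 3:** *If $x$ is required to be integer in (1), it is undecidable whether $v(A)=-\infty$ for some $A\in\mathbf A$.*

**Proof:** By the negative solution of Hilbert's tenth problem [8], it is undecidable whether a system of equations $\xi_i=1$, $\xi_i+\xi_j=\xi_l$, $\xi_i\xi_j=\xi_l$ has a solution in positive integers.

We keep the linear equations, add the rows $e_i\xi_i=1$, and minimize $-s$ for a new variable $s$. Each product $\xi_i\xi_j=\xi_l$ is replaced by

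$$U=s+\xi_i,\qquad U'=s+\xi_l,\qquad z\,s=Z,\qquad a\,U=Z+1,\qquad a'\,U'=Z+\xi_j,$$

with its own variables $U,U',Z$. The variable entries $e_i,z,a,a'$ range over $[0,1]$.

A feasible matrix determines the positive integers $\xi_i=1/e_i$. If two values of $s$ are feasible, then $z=a=a'$, $z\xi_i=1$ and $z\xi_l=\xi_j$, whence $\xi_l=\xi_i\xi_j$. Conversely, given a solution $\xi$, take $e_i=1/\xi_i$ and, for each product, $z=a=a'=1/\xi_i$. Every positive common multiple $s$ of the numbers $\xi_i$ then gives an integer feasible point. ■

## 4. AN EXAMPLE

For $f=2z^2-1$, after eliminating one variable, problem (4) becomes

$$\begin{aligned}
\min\quad&-s\\
&z\,s=Z,\qquad a\,U_0=U+Z-s,\qquad a'\,U=Z-\tfrac12\\
&U_0=s-1,\qquad s-1\le U\le s,
\end{aligned}$$

with $z,a,a'\in[0,1]$. For each $s\ge2$, the entries

$$z=\frac12,\qquad a=\frac{s}{2(s-1)},\qquad a'=\frac{s-1}{2s}$$

give a feasible point of cost $-s$, with $U=s$. Hence rational matrices reach arbitrarily low costs. By Theorem 2, exactly one matrix makes the problem unbounded, namely

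$$z=a=a'=1/\sqrt2.$$

No second phase that returns rational entries can find it.

## 5. REACHING AN INTERMEDIATE VALUE

The hardness in this section already holds for

$$w(A):=\inf\{cx: Ax\ge b,\ x\ge0\}, \tag{6}$$

whose value is monotone in every entry. Monotonicity does not allow bisection, because the value can jump. For instance $\min\{-x: ax\le0,\ 0\le x\le1\}$, with $a\in[0,1]$, takes only the values $-1$ and $0$. We construct problems in which a jump can be avoided only where a given polynomial is positive.

The first lemma uses the repeated squaring device of Schaefer and Štefankovič [12], [13] for passing from equations to strict inequalities. We prove the version that we need.

**Lemma 1:** *It is $\exists\mathbb R$-hard to decide whether a rational polynomial of degree at most 4 is positive somewhere on the unit cube.*

**Proof:** Let $g$ be an instance of ZERO with $k\ge2$ variables and coefficients of absolute value at most $B$. By the main bound of [7], its minimum on $[0,1]^k$ is either zero or at least $(16\cdot4^k\max\{B,6k\})^{-k8^k}$. Choose $N$, polynomial in the input length, such that this bound exceeds $2^{-2^N}$. With the constant $y_0:=1/4$ and new arguments $y_1,\dots,y_N\in[0,1]$, put

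$$f:=y_N^2-64\sum_{j=1}^N(y_j-y_{j-1}^2)^2-g(z). \tag{7}$$

Let $\eta_j:=4^{-2^j}$. If $g(z)=0$, then $y_j=\eta_j$ gives $f>0$.

Conversely, let $f>0$. Then $y_N>0$ and $y_j\le y_{j-1}^2+y_N/8$, so $y_j\le1/4$ for all $j$ by induction. A second induction gives $y_j-\eta_j\le y_N/4$, because

$$y_j-\eta_j\le(y_{j-1}-\eta_{j-1})(y_{j-1}+\eta_{j-1})+\frac{y_N}8\le\frac{y_N}8+\frac{y_N}8.$$

Therefore $0<y_N\le\frac43\eta_N\le2^{-2^N}$. Since $g(z)<y_N^2$, the minimum of $g$ is zero. ■

Now let $f(z_1,\dots,z_k)$ be any rational polynomial of degree at most 4. Put

$$\tilde z:=(z_1,\dots,z_k,1-z_1,\dots,1-z_k),$$

and let $\Omega$ be the set of all words of length 1 to 4 over $\{1,\dots,2k\}$. The sum $\sum_\Omega\tilde z^\omega$ is the constant $k+k^2+k^3+k^4$. By adding and subtracting a large multiple of it, we can write

$$f(z)=\kappa_0-\sum_{\omega\in\Omega}\kappa_\omega\tilde z^\omega,\qquad \kappa_\omega\ge1\quad(\omega\in\Omega).$$

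Let $\Lambda:=4\sum_\Omega\kappa_\omega$. In the nonnegative variables $s,h,V,Z_i,U_\omega$ consider the homogeneous system

$$\begin{aligned}
&U_\emptyset=s-h,\qquad V=s+\Lambda h\\
&Z_i\ge z_i\,s\quad(i\le2k),\qquad U_{\omega i}\le a_{\omega i}\,U_\omega-Z_i+s\quad(\omega i\in\Omega)\\
&Z_i+Z_{k+i}\le s\quad(i\le k),\qquad U_\omega\ge s\quad(\omega\in\Omega)\\
&\kappa_0h+\sum_{\omega\in\Omega}\kappa_\omega(U_\omega-s)+\sum_{i\le k}(s-Z_i-Z_{k+i})\ge t\,V.
\end{aligned}\tag{8}$$

The variable entries $z_1,\dots,z_{2k}$, $a_\omega$ and $t$ range independently over $[0,1]$, and each occurs in a single inequality. We write $f(z)$ for the value of $f$ at $z_1,\dots,z_k$. Let $C(A)$ be the convex cone of pairs $(s,h)$ that extend to a solution of (8).

Take any solution and make the inequalities of the second line tight, first for the $Z_i$ and then for the $U_\omega$ in order of length. This can only decrease the $Z_i$ and increase the $U_\omega$, so the other constraints remain satisfied. The tight values are $U_\omega=(1+\delta_\omega)s-q_\omega h$, with $\delta_\omega$ and $q_\omega\in[0,1]$ given by (5). Put

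$$\rho_i:=1-z_i-z_{k+i},\qquad \Delta:=\sum_\Omega\kappa_\omega\delta_\omega+\sum_{i\le k}\rho_i,\qquad Q:=\kappa_0-\sum_\Omega\kappa_\omega q_\omega.$$

Then $C(A)$ is described by

$$0\le h\le s,\qquad \rho_i\,s\ge0\ \ (i\le k),\qquad \delta_\omega s\ge q_\omega h\ \ (\omega\in\Omega),\qquad(\Delta-t)\,s+(Q-\Lambda t)\,h\ge0. \tag{9}$$

**Lemma 2:** *(i) If the entries of $A$ satisfy $f(z)\le0$ and $C(A)\ne\{0\}$, then $(1,0)\in C(A)$.*

*(ii) If $f$ is positive somewhere on $[0,1]^k$, there are an admissible $A$ and $\theta\in(0,1]$ such that $(1,\theta)\in C(A)$ and $h\ge\theta s$ on $C(A)$.*

**Proof:** (i) A nonzero $(s,h)\in C(A)$ has $s>0$. By (9), all $\rho_i$ and $\delta_\omega$ are nonnegative. Since $\kappa_\omega\ge1$, (5) gives

$$a_{\omega i}=z_i+\delta_{\omega i}-a_{\omega i}\delta_\omega\ \ge\ z_i-\delta_\omega\ \ge\ \tilde z_i-\Delta.$$

Both $q_\omega$ and $\tilde z^\omega$ are products of at most four numbers in $[0,1]$. Replacing one factor at a time gives $q_\omega\ge\tilde z^\omega-4\Delta$. Hence

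$$Q\le f(z)+\Lambda\Delta\le\Lambda\Delta.$$

The last inequality of (9) now implies $(\Delta-t)(s+\Lambda h)\ge0$. So $\Delta\ge t$, and $(1,0)$ satisfies (9).

(ii) Choose $z\in(0,1)^k$ with $f(z)>0$ and put $z_{k+i}=1-z_i$. For $\eta>0$ define recursively

$$a_{\omega i}:=\frac{z_i+\eta}{1+\delta_\omega},$$

so that $\delta_\omega=\eta$ for all $\omega\in\Omega$. As $\eta\to0$ we have $a_{\omega i}\to z_i$, $\Delta\to0$ and $Q\to f(z)$. Fix $\eta\le1$ so small that all $a_\omega$ lie in $[0,1]$, $\Delta<1$ and $Q>\Lambda\Delta$.

For sufficiently small $\theta\in(0,\eta]$, the number $t:=(\Delta+Q\theta)/(1+\Lambda\theta)$ lies in $[0,1]$. With this $t$, the last inequality of (9) becomes

$$\frac{Q-\Lambda\Delta}{1+\Lambda\theta}\,(h-\theta s)\ge0.$$

Thus $h\ge\theta s$ on $C(A)$. The point $(1,\theta)$ satisfies (9), because $q_\omega\theta\le\eta$. ■

**Theorem 4:** *Let $\alpha<K<\beta$, with $K$ rational and $\alpha,\beta$ rational or infinite. From a rational polynomial $f$ of degree at most 4 one can build in polynomial time an instance of (6) such that:*

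*(i) every matrix with $f(z)\le0$ has value $\alpha$ or $\beta$;*

*(ii) if $f$ is positive somewhere on $[0,1]^k$, some matrix has value $K$.*

*If $\alpha$ is finite, all feasible sets are bounded and no matrix has a descent ray. If $\beta$ is finite, all feasible sets are nonempty.*

*Consequently DESIGN$(T)$ is $\exists\mathbb R$-hard whenever the complement of $T$ is not an interval.*

**Proof:** We add to (8) a variable $u\ge0$ and a variable entry $\gamma\in[0,1]$. Equations with fixed coefficients are split into two inequalities.

*Case 1: $\alpha$ is finite.* We solve

$$\min\ \alpha s+(K-\alpha)u+\beta(1-s)\qquad\text{subject to (8)},\quad\gamma u\ge h,\quad u\le s\le1.$$

If $\beta=+\infty$, we omit the last cost term and require $s=1$. The objective is at least $\alpha$. All variables are bounded by constant multiples of $s$, so the feasible sets are bounded and there is no descent ray.

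Let $f(z)\le0$. If $C(A)\ne\{0\}$, then $s=1$, $h=u=0$ is feasible by Lemma 2, and the value is $\alpha$. If $C(A)=\{0\}$, then $s=u=0$ is forced. The value is then $\beta$, which means infeasibility when $\beta=+\infty$.

For (ii), take the matrix of Lemma 2(ii) and $\gamma=\theta$. Then $\theta u\ge h\ge\theta s$ forces $u=s$. The objective is therefore at least $K$, and it equals $K$ at $s=u=1$, $h=\theta$.

*Case 2: $\alpha=-\infty$.* We solve

$$\min\ (K+1)h-u+\beta(1-h)\qquad\text{subject to (8)},\quad h\le u\le\gamma s,\quad h\le1.$$

If $\beta=+\infty$, we omit the last cost term and require $h=1$.

Let $f(z)\le0$. If a feasible point has $u>0$, then $\gamma>0$ and $s>0$, so $(1,0)\in C(A)$. We can increase $s$ and $u=\gamma s$ indefinitely, and the value is $-\infty$. Otherwise $u=h=0$ is forced and the value is $\beta$.

For (ii), take again the matrix of Lemma 2(ii) and $\gamma=\theta$. Then $h\le u\le\theta s\le h$. The objective is at least $K$, and it equals $K$ at $h=u=1$, $s=1/\theta$.

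In both cases $s=h=u=0$ is feasible when $\beta$ is finite.

Finally, if the complement of $T$ is not an interval, we can choose $\alpha,\beta\notin T$ and $K\in T$ as in the statement. Some matrix then has its value in $T$ if and only if $f$ is positive somewhere on the cube. Lemma 1 applies, and slack variables give the form (1). ■

This completes the proof of Theorem 1. For the form (6), only two classes remain.

**Theorem 5:** *For a target $T$, deciding whether $w(A)\in T$ for some $A\in\mathbf A$ is polynomial if the complement of $T$ is an interval, and $\exists\mathbb R$-complete otherwise.*

**Proof:** We have $w(A^+)\le w(A)\le w(A^-)$. In the first case it is therefore enough to test $A^+$ and $A^-$. The second case follows from Theorem 4 and the membership argument of Theorem 1. ■

In particular, one linear program decides whether $w(A)\le K$ is attainable, and another decides whether $w(A)\ge K$ is attainable. Attainability of $w(A)=K$ is $\exists\mathbb R$-complete, even when every matrix gives a nonempty bounded feasible set.

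The construction also has a consequence that needs no complexity assumption. Take $g=0$ in (7). The resulting instance has size polynomial in $N$ and attains the value $K$. By the proof of Lemma 1, every matrix with a value strictly between $\alpha$ and $\beta$ has a nonzero entry of absolute value at most $2^{-2^N}$. Written as a fraction, such an entry needs exponentially many digits.

## 6. STABLE UNBOUNDEDNESS

In Section 4 an arbitrarily small change of the entries destroys unboundedness. We now show that the hardness in Theorem 2 depends on such instability. Say that a property holds *stably* if it holds on a nonempty relatively open subset of $\mathbf A$.

For a set $J$ of columns, let $r(J)$ be the largest rank of $A_J$ when the variable entries take arbitrary real values. It is attained on an open dense subset of $\mathbf A$. It is the rank of a matrix whose entries are rational numbers or distinct indeterminates, and such a rank can be computed in deterministic polynomial time [5].

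Call $J$ a *stable support* if the system $Ax=0$, $x\ge0$ stably has a solution with support exactly $J$.

**Lemma 3:** *There is a stable support that contains all the others, and it can be found in polynomial time.*

**Proof:** Start with $J$ equal to the set of all columns. By linear programming, find a relative interior point $\bar x$ of the cone

$$\{x\ge0:\ A^-x\le0\le A^+x,\ \ x_j=0\ \text{ for }j\notin J\}.$$

Remove a column $j$ from $J$ if one of the following holds:

1. $\bar x_j=0$;
2. column $j$ has a variable entry in a row $i$ with $A_i^-\bar x=0$ or $A_i^+\bar x=0$;
3. $r(J\setminus\{j\})<r(J)$.

Repeat until no column can be removed.

We first show that every stable support $J'\subseteq J$ survives a removal. Choose $A$ with its variable entries strictly inside their intervals, with $\operatorname{rank}A_J=r(J)$, and with a solution $x$ of support $J'$. This $x$ lies in the cone, and every inequality tight at $\bar x$ is tight at $x$.

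In case 1 this gives $x_j=0$. In case 2 it gives $(A_i-A_i^-)x=0$ or $(A_i^+-A_i)x=0$, so again $x_j=0$. In case 3, column $j$ is not a combination of the other columns of $A_J$, so $x_j=0$. Thus $j\notin J'$.

It remains to show that the final $J$ is stable, and we may assume $J\ne\emptyset$. Since cases 1 and 2 do not occur, $\bar x_J>0$, and some $A^0$ in the relative interior of $\mathbf A$ satisfies $A^0\bar x=0$. Each row of $A^0$ is a proper convex combination of the corresponding rows of $A^-$ and $A^+$.

Choose $A^1\in\mathbf A$ attaining $r(J)$ and all the ranks $r(J\setminus\{j\})$. Since case 3 does not occur, each column of $A^1_J$ is a combination of the others. So $A^1x^1=0$ for some $x^1$, of arbitrary signs, with support $J$.

Let $x(\tau):=(1-\tau)\bar x+\tau x^1$. Obtain $A(\tau)$ from $(1-\tau)A^0+\tau A^1$ by recomputing one selected variable entry of $A_J$ in each row that has one, so that this row annihilates $x(\tau)$. The other rows annihilate $x(\tau)$ already.

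The matrix $A(\tau)$ is a rational function of $\tau$, with $A(0)=A^0$ and $A(1)=A^1$. Hence $\operatorname{rank}A(\tau)_J=r(J)$ for all but finitely many $\tau$. For small $\tau>0$, the matrix $A(\tau)$ is in the relative interior of $\mathbf A$, attains this rank, and has $x(\tau)_J>0$. Near this matrix the rank of $A_J$ is constant, so its kernel varies continuously and still contains a positive vector. ■

**Theorem 6:** *Problem (1) is stably unbounded if and only if it is stably feasible and stably has a descent ray. This can be decided in polynomial time.*

**Proof:** If finitely many semialgebraic sets cover an open set, one of them has an interior point. So whenever solutions of some kind exist stably, they exist stably with one fixed support.

Hence stable feasibility is decided by applying Lemma 3 to $(A\ \ {-b})$ and checking whether the last column survives. Stable existence of a descent ray is decided in the same way from

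$$\begin{pmatrix}A&0\\c&1\end{pmatrix}.$$

Both conditions are clearly necessary. For sufficiency, take $J$ and an open set of matrices $A$ that have a descent ray with support $J$ and satisfy $\operatorname{rank}A_J=r(J)$.

For such a matrix let $yA_J=0$, and let $(i,j)$ be a variable entry with $j\in J$. The $j$-th unit vector is outside the row space of $A_J$, because the ray has a nonzero $j$-th component. If $y_i\ne0$, the $i$-th unit vector is outside the column space. Changing $a_{ij}$ would then increase the rank, which is impossible. So $y_i=0$. It follows that $yA'_J=0$ for every $A'\in\mathbf A$, that is, the column space of $A_J$ contains that of $A'_J$.

Now let $A'$ have a feasible point $x'$. Let $A''$ take the columns in $J$ from $A$ and the other columns from $A'$. Solve $A_Jx_J=A'_Jx'_J$, keep the other components of $x'$, and add a large multiple of the descent ray. The resulting point is feasible for $A''$, so $v(A'')=-\infty$. As $A$ and $A'$ range over open sets, so does $A''$. ■

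## 7. DUALITY ANALYSIS

The dual of (1) is the remaining standard form, with inequalities and free variables:

$$d(A):=\sup\{yb: yA\le c\}.$$

We have $d(A)=-\infty$ exactly when $A$ has a descent ray. Moreover $d(A)=v(A)$, unless both problems are infeasible.

**Theorem 7:** *For a target $T$, deciding whether $d(A)\in T$ for some $A\in\mathbf A$ is*

*(a) polynomial, if $T$ is a lower ray, including $T=\{-\infty\}$;*

*(b) NP-complete, if $+\infty\in T$ and the complement of $T$ is an interval;*

*(c) $\exists\mathbb R$-complete, if the complement of $T$ is not an interval.*

**Proof:** (a) Here $d(A)\in T$ if and only if $A$ has a descent ray or a primal feasible point with $cx\in T$. Each alternative is tested by (2).

(b) Let $H$ be an upper ray and let $d(A)\in H$. Some maximizing sequence of dual solutions lies in a single orthant, so (3) gives $d(A^\sigma)\in H$ for some $\sigma$. Together with (a), this proves membership in NP.

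If the complement of $T$ contains a rational $\lambda$, we use the instances of Theorem 1(b) with objective $\lambda x_0$. They have no descent ray, so $d=v$. Otherwise the complement is $\{-\infty\}$, and the question is dual feasibility. As in Theorem 2 of [14], the constraints $a_jy_j\ge1$ and $-1\le y_j\le1$, with $a_j\in[-1,1]$, allow exactly $y_j=\pm1$. They therefore encode 0-1 linear programming.

(c) Membership follows from the same kinds of certificate as in Theorem 1. In the instances of Theorem 4 we have $d=v$ whenever $\alpha$ or $\beta$ is finite. If both are infinite, $d(A)$ is finite exactly when $v(A)$ is, and then the two values agree. So the reduction applies unchanged. ■

The primal and dual classifications differ only at $T=\{-\infty\}$. Making the dual infeasible requires a descent ray, which (2) provides. Making the primal unbounded requires a descent ray and a feasible point for the same matrix, and by Theorem 2 this requirement can express any polynomial equation on the unit cube.
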